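# A SHORT PROOF OF PINELIS' INEQUALITIES FOR HOTELLING'S $T^2$ UNDER ORTHANT SYMMETRY

Claude

*Autonomous unpublished manuscript*

> Pinelis proved that, for any orthant-symmetric sample of $n$ vectors in $\mathbb R^d$, the tail of $nT^2/(1+T^2)$ is less than $2e^3/9$ times the tail of $\chi^2_d$. He derived this from a comparison of generalized moments, and showed that Markov's inequality can extract no smaller constant from that comparison. We give a short, self-contained proof of all three assertions. The moment comparison follows from one identity with three nonnegative terms. The tail bound follows from one test function and one exponential integral, which serve for every dimension and every positive level.

## 1. Introduction

The study of Student's and Hotelling's tests under a symmetry assumption alone goes back to Efron (1969) and Eaton and Efron (1970). Let $T^2$ be Hotelling's statistic for an orthant-symmetric sample of $n$ vectors in $\mathbb R^d$, and let $R^2=T^2/(1+T^2)$; definitions are recalled in section 2. Eaton and Efron showed that

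$$\mathbf E f(n^{1/2}R)\le \mathbf E f(\chi_d)\tag{1.1}$$

when $f$ is an even power. Building on Eaton (1970, 1974), Pinelis (1994) extended (1.1) to all even convex $f$ with a convex second derivative. He deduced that

$$\mathbf P(n^{1/2}R\ge u)\le Q_d(u)<\frac{2e^3}{9}\,\mathbf P(\chi_d\ge u),\qquad u\ge0,\tag{1.2}$$

where $Q_d(u)$ is the best bound that Markov's inequality yields from (1.1). He also showed that the constant in the second inequality cannot be lowered for any $d$. These are theorems 6.1, 6.2 and proposition 4.8 in the arXiv version of his paper. Our purpose is to prove them more simply.

The shortest earlier route known to us is the one described in Pinelis (2016, proofs of lemmas 1 and 2). For the moments, it decomposes $f$ into the functions $(|x|-t)_+^3$. It then requires the piecewise fourth derivative of $((x^2+c)^{1/2}-t)_+^3$ and the jumps of the third derivative. For the tails, it solves the minimization problem defining $Q_d(u)$ and splits the values of $u$ into three ranges. Large $u$ are covered by a theorem of Pinelis (1998) on log-concave tails. The other two ranges need a study of critical points and a gamma-function estimate proved by induction on $d$.

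We simplify both halves. For the moments, we keep the scheme of Eaton and Pinelis: convexity in the squared coefficients, followed by Jensen's inequality (see also Utev (1985)). We check the convexity for a general $f$ at once, by rotating the point of differentiation onto a coordinate axis. Derivative formulas for radial functions are standard, and Pinelis (2002) studies a related, stronger convexity property. The gain here is that the sign of each term is evident.

For the tails, three ingredients are borrowed:

- the exponential tangent to a log-concave tail, from Pinelis (1998);
- the choice of the knot $t$, from Pinelis (1994);
- the function $(x-t)_+^3+(-x-t)_+^3$, which Juškevičius and Šileikis (2026), for example, use for comparison with a one-dimensional normal law.

The last of these arguments gives the case $d=1$ of the bound on $Q_d$, in non-strict form. It relies on log-concavity of the normal tail on the whole line, which fails for the symmetrized $\chi_d$ when $d\ge2$. Our observation is that one should first replace $\chi_d$ by an exponential variable on the half-line, and only then symmetrize. All that remains is the inequality $e^{-|x|}\le e^{-x}$. The evaluation of $Q_d$, the three ranges and the induction on $d$ are no longer needed.

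For $d=1$ there are also inductive proofs comparing the two probabilities in (1.2) directly. Bobkov, Götze and Houdré (2001) obtain a constant of about $12.01$, and Bentkus and Dzindzalieta (2015) obtain the optimal constant $3.17\ldots$. Those results do not include (1.1) or the bound $Q_d$.

Section 2 reduces the statistic to a sum with random signs. Section 3 states the auxiliary results, and section 4 derives (1.1) and (1.2) from them. The three remaining proofs are in section 5, the Appendix. None of the results cited above is used in the proofs.

## 2. Hotelling's statistic and orthant symmetry

Let $X$ be a random $n\times d$ matrix whose rows $X_1,\dots,X_n$ form the sample. Let $\Pi$ be the orthoprojector of $\mathbb R^n$ onto the column space of $X$, so that $\operatorname{rank}\Pi\le d$. Write $\nu=(1,\dots,1)^T$, and let $|\cdot|$ be the Euclidean norm. Following Eaton and Efron (1970), define

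$$R=n^{-1/2}|\Pi\nu|,\qquad T^2=R^2/(1-R^2)\in[0,\infty].$$

If $\overline X$ is the sample mean and $C=X^TX/n-\overline X^T\overline X$ is invertible, this is the familiar $T^2=\overline XC^{-1}\overline X^T$.

Throughout, $\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$ is a vector of independent symmetric signs, independent of all other variables, and $\Delta=\operatorname{diag}(\epsilon_1,\dots,\epsilon_n)$. The sample is *orthant-symmetric* if $\Delta X$ has the same distribution as $X$. The orthoprojector belonging to $\Delta X$ is $\Delta\Pi\Delta$, and $|\Delta\Pi\Delta\nu|=|\Pi\epsilon|$. Thus, as Eaton and Efron noted, orthant symmetry implies that

$$n^{1/2}R\ \text{ has the same distribution as }\ |\Pi\epsilon|.\tag{2.1}$$

## 3. Extremal problems for moments and tails

Let $C^2_{conv}$ be the class of even, twice differentiable functions $f$ on $\mathbb R$ with $f''$ convex. Let $C^2_{\uparrow,conv}$ consist of its nonnegative convex members. We shall often use the fact that an even convex function is non-decreasing on $[0,\infty)$.

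**Lemma 3.1.** *If $f\in C^2_{conv}$ and $a,v$ are vectors in a Euclidean space, then*

$$H(s)=f(|a+s^{1/2}v|)+f(|a-s^{1/2}v|)$$

*is convex in $s\ge0$.*

The proof is given in section 5.

**Corollary 3.2.** *Let $f\in C^2_{conv}$, let $v_1,\dots,v_n$ be vectors in a Euclidean space, and let $\xi_1,\dots,\xi_n$ be independent symmetric random variables with $\mathbf E\xi_i^2=1$. Then*

$$\mathbf Ef\Big(\Big|\sum\epsilon_iv_i\Big|\Big)\le\mathbf Ef\Big(\Big|\sum\xi_iv_i\Big|\Big).$$

*Proof.* Since $f(x)\ge f(0)+f''(0)x^2/2$, all expectations below exist in $(-\infty,\infty]$. By lemma 3.1,

$$\Psi(s_1,\dots,s_n)=\mathbf Ef\Big(\Big|\sum s_i^{1/2}\epsilon_iv_i\Big|\Big)$$

is convex in each $s_i\ge0$. Jensen's inequality, applied to one variable at a time, gives $\Psi(1,\dots,1)\le\mathbf E\Psi(\xi_1^2,\dots,\xi_n^2)$. This is the claim, because $(|\xi_i|\epsilon_i)_i$ is distributed as $(\xi_i)_i$. ∎

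For $d=1,2,\dots$ and $u\ge0$, put

$$Q_d(u)=\inf\{\mathbf Ef(\chi_d)/f(u):\ f\in C^2_{\uparrow,conv},\ f(u)>0\}.$$

**Proposition 3.3.** *For all $d\ge1$ and $u\ge0$,*

$$Q_d(u)<\frac{2e^3}{9}\,\mathbf P(\chi_d\ge u).$$

**Proposition 3.4.** *For each fixed $d\ge1$,*

$$Q_d(u)/\mathbf P(\chi_d\ge u)\to 2e^3/9\qquad\text{as }u\to\infty.$$

Both propositions are proved in section 5. The second is needed only for the optimality of the constant.

## 4. Bounds for $T^2$ under orthant symmetry

**Theorem 4.1.** *For an orthant-symmetric sample of $n$ vectors in $\mathbb R^d$ and every convex $f\in C^2_{conv}$,*

$$\mathbf Ef(n^{1/2}R)\le\mathbf Ef(\chi_d).$$

*Proof.* Use (2.1) and condition on $\Pi$, of rank $r\le d$. Apply corollary 3.2 to the columns of $\Pi$, with standard normal $\xi_i$. The variable $|\Pi\xi|$ is distributed as $\chi_r$, where $\chi_0=0$. Finally, $\mathbf Ef(\chi_r)\le\mathbf Ef(\chi_d)$ because $f$ is non-decreasing on $[0,\infty)$. ∎

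**Theorem 4.2.** *For an orthant-symmetric sample of $n$ vectors in $\mathbb R^d$ and every $u\ge0$,*

$$\mathbf P(n^{1/2}R\ge u)\le Q_d(u)<\frac{2e^3}{9}\,\mathbf P(\chi_d\ge u).$$

*For each $d$, no smaller constant makes the second inequality true for all $u$.*

*Proof.* If $f\in C^2_{\uparrow,conv}$, Markov's inequality and theorem 4.1 give

$$f(u)\,\mathbf P(n^{1/2}R\ge u)\le\mathbf Ef(\chi_d).$$

This proves the first inequality. The other assertions follow from propositions 3.3 and 3.4. ∎

## 5. Appendix

**Proof of lemma 3.1.** Convolution with a smooth, even, compactly supported probability density preserves $C^2_{conv}$, and pointwise limits preserve convexity. So we may assume $f\in C^\infty$. We may also assume $a,v\in\mathbb R^2$.

For a smooth even function $h$, put

$$Dh(x)=\int_0^1h''(\theta x)\,d\theta,\qquad\text{so that}\quad h'(x)=x\,Dh(x).\tag{5.1}$$

The function $Dh$ is again smooth and even. It is convex if $h''$ is convex, and nonnegative if $h''$ is nonnegative. In particular, $\varphi=Df$ satisfies $\varphi''\ge0$ and $D\varphi\ge0$.

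Let $\rho=(x^2+y^2)^{1/2}$ and $F(x,y)=f(\rho)$. By (5.1),

$$\partial_xh(\rho)=x\,Dh(\rho),\qquad \partial_yh(\rho)=y\,Dh(\rho)$$

on the whole plane. Iterating shows that $F$ is smooth and that $F_{yy}=\varphi(\rho)+y^2D\varphi(\rho)$. On the axis $y=0$ we therefore have

$$F=f(x),\qquad F_{yy}=\varphi(x),\qquad F_{yyyy}=3D\varphi(x),$$

while derivatives of odd order in $y$ vanish there by symmetry. So, for any direction $(\alpha,\beta)$,

$$(\alpha\partial_x+\beta\partial_y)^4F(x,0)=\alpha^4f^{(4)}(x)+6\alpha^2\beta^2\varphi''(x)+3\beta^4D\varphi(x)\ge0.\tag{5.2}$$

Since $F$ is invariant under rotations, its fourth derivative is nonnegative at every point and in every direction. Hence the even function $G(t)=F(a+tv)+F(a-tv)$ has a convex second derivative. By (5.1), $DG$ is even and convex, so $H'(s)=\frac12DG(s^{1/2})$ is non-decreasing. ∎

For the next two proofs, put $q(x)=\mathbf P(\chi_d\ge x)$ and $\lambda(x)=-q'(x)/q(x)$. The density of $\chi_d$ is proportional to $x^{d-1}e^{-x^2/2}$, so

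$$\frac1{\lambda(x)}=\int_0^\infty(1+s/x)^{d-1}e^{-xs-s^2/2}\,ds,\qquad x>0.\tag{5.3}$$

The integrand strictly decreases in $x$. Thus $\lambda$ strictly increases, and $\log q$ is strictly concave on $[0,\infty)$.

**Proof of proposition 3.3.** Taking $f=1$ gives $Q_d(0)\le1$, so let $u>0$. Write $\lambda=\lambda(u)$ and $K=q(u)e^{\lambda u}$. Since $\log q$ lies below its tangent at $u$,

$$q(x)<Ke^{-\lambda x}\qquad(x\ge0,\ x\ne u).\tag{5.4}$$

In particular, $K>q(0)=1$. Take

$$t=u-3/\lambda,\qquad f(x)=(x-t)_+^3+(-x-t)_+^3,$$

where $x_+=\max(x,0)$. Whatever the sign of $t$, we have $f\in C^2_{\uparrow,conv}$ and $f(u)\ge27/\lambda^3$. On $[0,\infty)$ the derivative $f'$ is nonnegative, and it is eventually positive. By (5.4) and integration by parts,

$$
\begin{aligned}
\mathbf Ef(\chi_d)&=f(0)+\int_0^\infty f'(x)q(x)\,dx\\
&<K\Big[f(0)+\int_0^\infty f'(x)e^{-\lambda x}dx\Big]=K\int_0^\infty f(x)\,\lambda e^{-\lambda x}dx\\
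&=K\int_{-\infty}^\infty(x-t)_+^3\,\lambda e^{-\lambda|x|}dx\\
&\le K\int_t^\infty(x-t)^3\,\lambda e^{-\lambda x}dx=\frac{6Ke^{-\lambda t}}{\lambda^3}=\frac{6e^3q(u)}{\lambda^3}.
\end{aligned}
$$

Dividing by $f(u)\ge27/\lambda^3$ gives $Q_d(u)<(2e^3/9)\,q(u)$. ∎

**Proof of proposition 3.4.** By proposition 3.3, only a lower bound is needed. We start, as Eaton (1974) and Pinelis (1994) do, from Taylor's formula. For $f\in C^2_{\uparrow,conv}$ and $x\ge0$,

$$f(x)=f(0)+\tfrac12f''(0)x^2+\tfrac16\int_{[0,\infty)}(x-t)_+^3\,\mu(dt),$$

where $\mu([0,t])$ is the right derivative of $f''$ at $t$. Here $f(0)$, $f''(0)$ and the measure $\mu$ are nonnegative, and knots $t\ge u$ contribute nothing to $f(u)$. Hence, for $u>0$,

$$Q_d(u)\ge\min\Big\{1,\ \frac d{u^2},\ \inf_{0\le t<u}\frac{\mathbf E(\chi_d-t)_+^3}{(u-t)^3}\Big\}.$$

Since $u^2q(u)\to0$, the first two entries divided by $q(u)$ tend to infinity. For the third, put $b=u(u-t)$ and write

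$$\frac{\mathbf E(\chi_d-t)_+^3}{(u-t)^3q(u)}=\int_0^\infty3w^2\,\frac{q(u+(w-1)b/u)}{q(u)}\,dw.\tag{5.5}$$

It suffices to show that (5.5) has lower limit at least $2e^3/9$ along any sequence of pairs $0\le t<u$ with $u\to\infty$. Passing to a subsequence, we may assume $b\to b_0\in[0,\infty]$.

Replacing $s$ by $s/x$ in (5.3) and using dominated convergence gives $\lambda(x)/x\to1$ as $x\to\infty$. Therefore

$$q(u+y/u)/q(u)\to e^{-y}\qquad\text{uniformly for bounded }y.\tag{5.6}$$

If $b_0<\infty$, Fatou's lemma shows that the lower limit of (5.5) is at least

$$\int_0^\infty3w^2e^{b_0(1-w)}dw=\frac{6e^{b_0}}{b_0^3}\ge\frac{6e^3}{27}=\frac{2e^3}9,$$

the integral being infinite when $b_0=0$. If $b_0=\infty$, then (5.6) and the monotonicity of $q$ show that the integrand in (5.5) tends to infinity for $0<w<1$. By Fatou's lemma, so does the integral. ∎
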